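\documentclass[prl,floatfix,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Sharp doping thresholds for the continuous Parisi solution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Jani\v s described the Sherrington-Kirkpatrick spin glass by stationarity
equations for a continuous, marginally stable hierarchy. We ask how far this
description survives when spins of lengths $w_j\ge1$ are added in
concentrations $p_j$. At any fixed point of the spin-glass phase in a nonzero
field, it survives if $\sum_jp_jw_j^7$ is small: the equations have exactly
one continuous solution with a monotone order-parameter function in $[0,1]$,
and this solution is the equilibrium. In zero field, for symmetric spins and
uniformly for temperatures just below the critical one, it suffices that
$\sum_jp_jw_j^6$ be small. Neither exponent can be lowered. In a field,
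suitable spin-1 impurities in a concentration of order $w^{-7}$ disconnect the
support of the Parisi measure and leave no such solution. In zero field, at a
distance of order $w^{-2}$ below the critical temperature, a concentration of
order $w^{-6}$ produces a marginally stable solution that is not the
equilibrium.
\end{abstract}
\maketitle

A spin glass with continuously broken replica symmetry is only marginally
stable. It is therefore natural to ask how small a change of the model can
destroy this state. Even in mean-field theory the answer cannot be read off
from the free energy, because continuity of the hierarchy depends on high
derivatives of the solution.

The reference case is the Sherrington-Kirkpatrick (SK) model \cite{SK}. Its
free energy was found by Parisi \cite{Parisi} and established rigorously by
Guerra and Talagrand \cite{Guerra,Talagrand}. Jani\v s \cite{Janis} rewrote it
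as a functional of two numbers $q,X$ and a function $m$, derived stationarity
equations for them, and deduced marginal stability from these equations. He
argued that such a continuous solution can always be constructed, wherever the
absolute extremum lies, and that it defines a thermodynamic state. The
derivation uses the single-spin free energy only as an initial condition, so
the same equations can be written for other spins.

For Ising spins the continuous picture is now a theorem. The Parisi measure is
unique \cite{AC15}. Zhou proved that its support is an interval just below the
critical temperature \cite{Zhou}, and Lopatto did so in the whole spin-glass
phase, both without and with a field \cite{Lopatto0,Lopatto}. A replica
expansion near the transition predicts continuous breaking for other
reflection-symmetric spins as well \cite{STC}. On the other hand, spin-1 models
can have discontinuous transitions \cite{GS}. With many-body interactions one
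can produce any finite number of hierarchies \cite{AL}, as well as locally
stable replica-symmetric solutions that are not the equilibrium \cite{MS}. We
know of no earlier result that locates the boundary between these behaviors
around the SK model.

In this Letter we locate it for doping with long spins, keeping the Gaussian
pair interaction unchanged. The deciding quantity is the seventh moment of the
impurity lengths in a field, and the sixth moment near the zero-field critical
point. In each case we prove a stability theorem and construct an example with
the matching exponent. The results in a field use two theorems of
Ref.~\cite{Lopatto} on the undoped model. The zero-field results do not.

Take $N$ Ising spins and, for $j=1,\dots,k$, another $\lfloor p_jN\rfloor$
spins with a single-spin law $\mu_j$ supported in $[-w_j,w_j]$, where
$w_j\ge1$. The Ising spins form type $0$, with $p_0=w_0=1$. With independent
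standard Gaussian $J_{ab}$, we put
\[
Z_N=\int\exp\Big\{\frac{\beta}{\sqrt{2N}}\sum_{a,b}J_{ab}\sigma_a\sigma_b
+h\sum_a\sigma_a\Big\}\prod_a\mu_{j(a)}(d\sigma_a),\qquad
M_r=\sum_{j\ge1}p_jw_j^r .
\]
A \emph{spin-1 impurity} of length $w$ and fugacity $z>0$ has
$\mu\propto\delta_0+z(\delta_w+\delta_{-w})$.

We use $t=\beta^2\times\text{overlap}$ as the evolution variable. An
order-parameter function $m(t)$ is the distribution function of a compactly
supported probability measure $dm$ on $[0,\infty)$. If $m=1$ on $[T,\infty)$,
let $g_j$ solve
\begin{equation}\label{pde}
\dot g_j+\tfrac12\big(g_j''+m\,g_j'^2\big)=0,\qquad
g_j(t,x)=\ln\int e^{x\sigma+(\nu-t)\sigma^2/2}\mu_j(d\sigma)\quad(t\ge T).
\end{equation}
Dots and primes denote derivatives in $t$ and $x$, and $\nu$ is conjugate to
the self-overlap. The Parisi formula is
\begin{equation}\label{parisi}
\lim_{N\to\infty}\frac{\E\ln Z_N}{N}=\sup_\nu\inf_mP(m,\nu),\qquad
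P=\sum_{j\ge0}p_jg_j(0,h)+\frac1{2\beta^2}\int_0^\infty t(1-m)\,dt
-\frac{\nu^2}{4\beta^2}.
\end{equation}
For rational $p_j$ this is the vector-spin formula of
Ref.~\cite[Theorem 1.2]{Chen}. One groups the spins into identical blocks, and
the covariance becomes a multiple of the squared trace of the overlap matrix.
Both sides of Eq.~\eqref{parisi} are continuous in the $p_j$.

We recall the standard calculus of this functional \cite{AC15,AC15b,JT}. For
each type let $dX=mg_j'(t,X)\,dt+dW$, $X_0=h$, where $W$ is a Brownian motion.
It\^o's formula gives
\[
dg'=g''dW,\qquad dg''=-mg''^2dt+g'''dW,\qquad dg'''=-3mg''g'''dt+g''''dW .
\]
With all derivatives evaluated at $(t,X_t)$, define
\begin{gather*}
\Gamma_j=\E g_j'^2,\quad A_j=\E g_j'''^2,\quad B_j=\E g_j''^3,\quad
V_j=\operatorname{Var}g_j'',\\
U_j=\E g_j''''^2,\quad G_j=\E g_j''g_j'''^2,\quad Y_j=\E g_j''^4 .
\end{gather*}
A symbol without an index denotes the sum over $j\ge0$ with weights $p_j$. We
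have $\dot\Gamma_j=\E g_j''^2$ and
\begin{equation}\label{ito}
\ddot\Gamma_j=A_j-2mB_j,\qquad \dot A_j=U_j-6mG_j,\qquad
\dddot\Gamma_j=U_j-12mG_j+6m^2Y_j .
\end{equation}
The first two identities hold almost everywhere, and the third holds wherever
$m$ is locally constant. For bounded $T$, the Ising quantities
$\Gamma_0,\dot\Gamma_0,A_0,B_0,U_0,G_0,Y_0$ are Lipschitz in $t$, uniformly in
$m$. They converge uniformly when $m$ converges in $L^1$.

Put $D(t)=\Gamma(t)-t/\beta^2$ and $I(t)=\int_0^tD$. The first variation of $P$
in $m$ is $\frac12\int D\,\delta m\,dt$. Each $g_j(0,h)$ is convex in $m$,
because the datum in Eq.~\eqref{pde} is convex in $x$, and the Ising term is
strictly convex \cite{AC15}. Hence
\begin{equation}\label{opt}
m\text{ minimizes }P(\cdot,\nu)\iff
I\text{ attains its maximum at every point of }\operatorname{supp}dm .
\end{equation}
If we minimize only over functions equal to $1$ on $[T,\infty)$, the maximum is
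taken over $[0,T]$. At an interior maximum of $I$ we have $D=0$ and
$\dot D\le0$.

We always assume $\beta^2M_4<1$, which holds in all the theorems below. Since
$g_0$ is linear in $\nu$ and $\partial_\nu^2g_j\le w_j^4/4$, the functional $P$
is strictly concave in $\nu$. Moreover, $D<0$ for $t>\beta^2(1+M_2)$, and
\begin{equation}\label{nu}
\partial_\nu P=0\quad\Longrightarrow\quad\beta^2\le\nu\le\beta^2(1+M_2).
\end{equation}
The minimax theorem on the resulting compact set gives a unique saddle point.
We call it the \emph{equilibrium}, and its $dm$ the \emph{Parisi measure}.

A \emph{continuous solution} is a pair $(m,\nu)$ with $\partial_\nu P=0$ such
that, for some $t_-<t_+$,
\begin{equation}\label{janis}
m=0\ \text{on }[0,t_-),\qquad m=1\ \text{on }[t_+,\infty),\qquad
D=0\ \text{on }[t_-,t_+].
\end{equation}
Without impurities these are the stationarity equations of Ref.~\cite{Janis},
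with $q=t_-/\beta^2$, $X=(t_+-t_-)/\beta^2$, and the evolution reversed. Their
consequence $\dot D=0$ on $[t_-,t_+]$ is marginal stability. Note that $m$ is
required to be monotone with values in $[0,1]$, as is any limit of the discrete
scheme. We say that the continuous scheme is \emph{exact} if the Parisi measure
is supported on a whole nondegenerate interval and the equilibrium is the only
continuous solution.

\medskip\noindent\textbf{Theorem 1.} \emph{Fix $h>0$ and $\beta$ at which the
undoped SK model breaks replica symmetry.}

\emph{(a) There is $\delta=\delta(\beta,h)>0$ such that the continuous scheme
is exact for every doping with $M_7\le\delta$.}

\emph{(b) There is $a=a(\beta,h)$ with the following property. For every
sufficiently large $w$ one can choose a fugacity so that the model with spin-1
impurities of length $w$ and concentration $aw^{-7}$ has no continuous
solution. Its Parisi measure has disconnected support.}

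\medskip\noindent\textbf{Theorem 2.} \emph{Let $h=0$ and let all $\mu_j$ be
symmetric.}

\emph{(a) There is an absolute constant $\delta>0$ such that, if
$\beta\le1+\delta$ and $M_6\le\delta$, then either the equilibrium is
paramagnetic ($m\equiv1$) or the continuous scheme is exact. The latter holds
whenever $\beta>1$.}

\emph{(b) There is an absolute constant $a$ with the following property. For
every sufficiently large $w$, spin-1 impurities of length $w$, concentration
$aw^{-6}$ and a suitable fugacity produce}
\begin{itemize}
\item[(i)] \emph{at $\beta^{-2}=1+w^{-2}$, a Parisi measure with disconnected
support and no continuous solution;}
\item[(ii)] \emph{at $\beta^{-2}=1-w^{-2}$, a continuous solution that is not
the equilibrium.}
\end{itemize}

Thus the weight $w^7$ in Theorem 1(a) cannot be replaced by any function
$o(w^7)$, nor the weight $w^6$ in Theorem 2(a) by any function $o(w^6)$.
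Smallness of these moments cannot be replaced by boundedness either.

We start with two elementary observations. First, let $t_1<t_2$ be consecutive
points of the support at which $D=0$ and $\dot D\le0$. Then $\dot D$ has mean
zero on $[t_1,t_2]$, so it attains its maximum at an interior point. There
\begin{equation}\label{gap}
\ddot D(t)=0,\qquad\dddot D(t)\le0 .
\end{equation}
Excluding gaps by the sign of the third derivative is the strategy of
Refs.~\cite{Lopatto0,Lopatto}. Second, $\ddot D=A>0$ at positive times where
$m=0$. Hence, for $t_1>0$,
\begin{equation}\label{before}
m=0\text{ on }[0,t_1),\quad D(t_1)=0,\quad\dot D(t_1)\le0
\quad\Longrightarrow\quad D>0\text{ on }[0,t_1).
\end{equation}
In the setting of Theorem 2 we have $D(0)=0$. The support of the Parisi measure
then contains $0$, and every continuous solution has $t_-=0$.

Next we need bounds that depend on a spin only through its length. We drop the
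type index. Let $\langle\cdot\rangle$ be the average over $\sigma$ with the
weight of Eq.~\eqref{pde} at $(T,X_T)$, and set
\[
n(t,x)=w^{-2}\,\E\big[\langle\sigma^2\rangle\,\big|\,X_t=x\big]\le1,\qquad
K(t)=\int_0^tm .
\]

\noindent\textbf{Lemma 1.} \emph{For every $m$ and every spin law on $[-w,w]$,}
\begin{gather}
0\le g''\le w^2n-g'^2,\qquad|g'''|\le8w^3n,\label{point}\\
\E g''\le w/\sqrt t,\qquad\E\big[g''|W_t|\big]\le w,\qquad
\E g''\le1/K(t).\label{mean}
\end{gather}
\emph{If $h=0$, the density $\rho$ of $X_t$ and $\ell=\rho'/\rho$ satisfy}
\begin{equation}\label{score}
|\ell(x)+x/t|\le2m(t)w,\qquad|\ell(X_t)|\le3m(t)w+|W_t|/t .
\end{equation}

\noindent\emph{Proof.} The equation for $dg''$ shows that $g''\ge0$. After an
integration by parts in time it gives
\[
g''(t,x)=\E[F\,|\,X_t=x],\qquad
F=\langle\sigma^2\rangle-\int g'(r\vee t,X_{r\vee t})^2\,dm(r).
\]
Since $g'(t,X_t)$ is a martingale, the upper bound on $g''$ follows.

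By Girsanov's theorem we may replace $X_r$ by $\tilde X_r=x+W_r-W_t$ if we
insert the weight
\[
\exp\int\big[g(T,\tilde X_T)-g(r\vee t,\tilde X_{r\vee t})\big]\,dm(r).
\]
The $x$-derivative of the exponent is at most $2w$ in modulus. Put
$\bar n=n(T,X_T)+\int n(r\vee t,X_{r\vee t})\,dm(r)$, which has conditional
mean $2n(t,x)$. Then $|F|\le w^2\bar n$, and the derivative of $F$ under a
shift of the path is at most $2w^3\bar n$ in modulus. This proves
$|g'''|\le8w^3n$.

Now write $W_r=(r/t)\xi+\text{bridge}$ for $r\le t$, where $\xi=W_t$ has the
centered Gaussian density $\varphi_t$ of variance $t$. The drift is
nondecreasing in $x$, so $\partial X_t/\partial\xi\ge1$ for each bridge. Thus
$\int g''(t,X_t)\,d\xi\le2w$. Multiplying by $\sup\varphi_t$ or by
$\sup|\xi|\varphi_t$ gives the first two bounds in Eq.~\eqref{mean}. The third
follows from $\frac d{dt}\E g''\le-m(\E g'')^2$.

Finally, for $h=0$ Girsanov's theorem gives
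\[
\rho(x)=\varphi_t(x)\,\E\exp\int_{[0,t]}
\big[g(t,x)-g(r,rx/t+\text{bridge})\big]\,dm(r).
\]
Differentiating in $x$ and using $|X_t-W_t|\le m(t)wt$ proves
Eq.~\eqref{score}. $\square$

\medskip
We turn to a nonzero field and fix $\beta,h$ as in Theorem 1. A star marks the
undoped equilibrium. We use Theorems 1.1 and 2.3 of Ref.~\cite{Lopatto} in the
following form.

(L1) The support of $dm^*$ is an interval $[t_-^*,t_+^*]$ with
$0<t_-^*<t_+^*$, and both endpoints are atoms.

(L2) Let $m$ be any order-parameter function, $t>0$ and $m_0\in[0,1]$. Suppose
that $m\le m_0$ almost everywhere before $t$ and $m\ge m_0$ almost everywhere
after $t$. If $\Gamma_0\le t\dot\Gamma_0$ and $A_0=2m_0B_0$ at $t$, then
$U_0-12m_0G_0+6m_0^2Y_0>0$ at $t$.

\medskip\noindent\textbf{Lemma 2.} \emph{Consider a sequence of dopings with
$M_6\to0$. The equilibria converge to $m^*$ in $L^1$, and all limit points of
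their supports lie in $[t_-^*,t_+^*]$. Any continuous solutions along the
sequence have $t_\pm\to t_\pm^*$ and eventually coincide with the equilibria.}

\smallskip\noindent\emph{Proof.} Consider first the undoped model. Suppose that
Eq.~\eqref{janis} and $\dot D=0$ hold on $[t_-,t_+]$, where we now allow
$t_-=t_+$. We have $t_->0$ because $D(0)>0$, and $D>0$ before $t_-$ by
Eq.~\eqref{before}.

The function $R=\Gamma_0-t\dot\Gamma_0$ vanishes at $t_+$. It is positive at
arbitrarily large times, since $\Gamma_0$ is positive, increasing and bounded.
At a negative local minimum of $R$ beyond $t_+$ we would have
$\ddot\Gamma_0=0$ and $\dddot\Gamma_0\le0$, contrary to (L2). Hence $R\ge0$
and $\Gamma_0/t$ is nonincreasing beyond $t_+$, so that $D\le0$ there. By
Eq.~\eqref{opt}, $m=m^*$.

The atom at $t_+^*$ gives
\begin{equation}\label{top}
(A^*-2B^*)(t_+^*)=-2\big[1-m^*(t_+^*-0)\big]B^*(t_+^*)<0 .
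\end{equation}
Together with the monotonicity of $\Gamma_0/t$, this shows that $D^*<0$ beyond
$t_+^*$. The zero set of $D^*$ is therefore exactly $[t_-^*,t_+^*]$, and
$t_\pm=t_\pm^*$.

By Eq.~\eqref{point}, the impurities contribute $O(M_6)$ to $D,\dot D,A,B$.
Along any subsequence on which $m$ converges in $L^1$, these four functions
therefore converge uniformly on bounded intervals to their undoped values.
Condition~\eqref{opt} passes to the limit, which proves the first assertion.

A limit of continuous solutions is of the kind just classified, so $m\to m^*$
and $t_\pm\to t_\pm^*$. By Eq.~\eqref{top}, eventually $\ddot D<0$ on
$(t_+,t_+^*+c)$ for a fixed $c>0$. Beyond this interval $D<0$ by uniform
convergence. Before $t_-$ we have $D>0$ by Eq.~\eqref{before}. Hence
Eq.~\eqref{opt} holds and the solution is the saddle point. $\square$

\medskip\noindent\emph{Proof of Theorem 1(a).} By Lemma 2 it suffices to
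exclude a sequence with $M_7\to0$ whose Parisi measures have gaps. In a gap of
each measure choose $t$ as in Eq.~\eqref{gap}. Along a subsequence,
$t\to t^*\in[t_-^*,t_+^*]$ and $m(t)\to m_0$. The hypotheses of (L2) hold for
$m^*$, $t^*$ and $m_0$. Thus $\dddot\Gamma_0(t)$ has a positive limit. By
Eqs.~\eqref{ito}, \eqref{point} and \eqref{mean},
\[
\sum_{j\ge1}p_j\dddot\Gamma_j(t)\ge-12\sum_{j\ge1}p_jG_j(t)
\ge-768\,M_7/\sqrt t\longrightarrow0 .
\]
This contradicts Eq.~\eqref{gap}. $\square$

\medskip
To show that the last estimate has the right order, we use the jump of $m$ at
the lower edge $t_-$. Just after the jump the local fields still have a flat
distribution on the scale $1/w$. We tune the impurity so that, shortly
afterwards, the kink of $g$ separating $\sigma=-w$ from $\sigma=w$ splits into
two kinks that enclose $\sigma=0$. The limiting problem is explicit. For $S>0$
and $s\ge0$ put
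\begin{equation}\label{f}
Z_S(s,\xi)=1+2e^{(S-s)/2}\cosh\xi,\qquad
f_S(s)=\int\big[(\ln Z_S)''\big]^2Z_S(s,\xi)\,
\Big(\varphi_s*\frac1{Z_S(0,\cdot)}\Big)(\xi)\,d\xi .
\end{equation}

\noindent\textbf{Lemma 3.} \emph{There is $S_0$ such that, for all $S\ge S_0$,
the continuous function}
\[
\Delta(S)=2f_S(S+\sqrt S)-f_S(S+\tfrac12\sqrt S)-f_S(S+\tfrac32\sqrt S)
\]
\emph{is positive.}

\smallskip\noindent\emph{Proof.} Fix $\tau>0$ and let $s=S+\tau\sqrt S$. The
integrand in Eq.~\eqref{f} is even. For $\xi\ge0$ write $\xi=\xi_0+y$ with
$\xi_0=\tau\sqrt S/2$, so that $Z_S=1+e^y+e^{-y-2\xi_0}$. The last term is at
most $\min(1,e^y)$.

The function $(\ln Z_S)''$ is the variance of a spin with values $0,1,-1$ and
these three weights. Bounding it by the second moment about $0$ or about $1$,
we get
\[
[(\ln Z_S)'']^2Z_S\le\min(4e^{2y},25e^{-y}).
\]
As $S\to\infty$, the left side tends to $e^{2y}(1+e^y)^{-3}$. The convolution
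in Eq.~\eqref{f}, multiplied by $\sqrt S\,e^{S/2}$, is uniformly bounded. For
fixed $y$ it tends to $(2\pi)^{-1/2}e^{-\tau^2/8}\int d\xi/(2\cosh\xi)$.
Dominated convergence gives
\[
\sqrt S\,e^{S/2}f_S(S+\tau\sqrt S)\longrightarrow\sqrt{\pi/8}\;e^{-\tau^2/8}.
\]
This limit is strictly concave for $0<\tau<2$. $\square$

\medskip\noindent\emph{Proof of Theorem 1(b).} Let $g$ be the impurity function
with the constant $-\ln(1+2z)$ removed, and put
\[
b(t)=-\ln z+\frac{w^2}2\Big[t-\nu+\int_t^\infty(1-m)\Big].
\]
For $t\ge T$ we have $g=\ln(1+2e^{-b}\cosh wx)$. Whenever $\alpha=m(t)>0$,
\begin{equation}\label{sandwich}
\max\{0,w|x|-b(t)\}\le g(t,x)\le
\alpha^{-1}\ln\big(1+2e^{-\alpha b(t)}\cosh\alpha wx\big).
\end{equation}
Indeed, $0$ and $\pm wx-b$ solve Eq.~\eqref{pde} and lie below $g$ at time $T$.
For the upper bound keep $\alpha$ fixed and call the right side $\bar g$. It
lies above $g$ at time $T$, and at times $r\ge t$ it satisfies
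\[
\dot{\bar g}+\tfrac12(\bar g''+m\bar g'^2)
=\tfrac12\big(1-m(r)/\alpha\big)\bar g''\le0 .
\]
The comparison principle gives Eq.~\eqref{sandwich}.

Let $m_-=m^*(t_-^*)>0$ and $\Lambda=S_0/2+\ln3$. Take $p=aw^{-7}$, with $a$ to
be fixed at the end, and define $\hat t=\int_0^\infty(1-2m/m_-)_+dt$. The
equilibrium is a unique saddle point in a compact set, so it depends
continuously on $z$. For fixed $w$, the quantity $b(\hat t\,)+\ln z$ is
therefore bounded and continuous in $z$. We can thus choose $z$ so that at
equilibrium
\begin{equation}\label{tune}
m_-\,b(\hat t\,)=-\Lambda .
\end{equation}

Suppose that continuous solutions exist along a sequence $w\to\infty$. Since
$M_6=a/w\to0$, Lemma 2 shows that they are eventually the equilibria and that
$t_\pm\to t_\pm^*$. On $[t_-,t_+)$ we have $m=A/2B$. Hence, with
$t=t_-+s/(m_-w)^2$, we get $m(t)\to m_-$ locally uniformly in $s\ge0$. In
particular $\hat t=t_-$ for large $w$.

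The rescaled function $v(s,\xi)=m_-\,g\big(t,\xi/(m_-w)\big)$ satisfies
\[
\partial_sv+\tfrac12v''+\tfrac12(m/m_-)v'^2=0 .
\]
By Eq.~\eqref{point}, $|v'|\le1$, and $v''$ and $v'''$ are bounded uniformly in
$w$. By Eqs.~\eqref{sandwich} and \eqref{tune}, $v$ is locally bounded. Along a
subsequence $v,v',v''$ therefore converge locally uniformly. The limit $Z$ of
$e^v$ is even in $\xi$, solves $\partial_sZ+\frac12Z''=0$ for all $s>0$, and
satisfies
\[
\tfrac13Z_{2\Lambda}\le Z\le Z_{2\Lambda}.
\]

By Widder's theorem \cite{Widder}, every nonnegative solution of this equation
on $(0,\infty)\times\mathbb R$ equals
$\int e^{\sigma\xi-\sigma^2s/2}\pi(d\sigma)$ for a unique positive measure
$\pi$. Apply this to $Z$, to $Z_{2\Lambda}-Z$ and to $Z-Z_{2\Lambda}/3$. It
follows that the measure of $Z$ is carried by $\{0,\pm1\}$, and that $Z$ is a
constant multiple of $Z_S$ for some $S\in[S_0,S_0+4\ln3]$.

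Since $m=0$ before $t_-$, the field $X_{t_-}$ is Gaussian. Let
$\Xi_s=m_-wX_t$, and let $\E_\xi$ refer to the initial condition $\Xi_0=\xi$.
We claim that
\begin{equation}\label{limit}
\frac{\dot\Gamma_1(t)}{m_-w^3}
=\int\varphi_{t_-}\Big(\frac{\xi}{m_-w}-h\Big)\,\E_\xi\,v''(s,\Xi_s)^2\,d\xi
\longrightarrow\varphi_{t_-^*}(h)\,f_S(s).
\end{equation}
The integrand converges boundedly, and the limiting diffusion has transition
density $\varphi_s(y-\xi)Z_S(s,y)/Z_S(0,\xi)$. So only the tails in $\xi$ need
to be controlled.

For each path of the driving Brownian motion $\tilde W$, the map
$\xi\mapsto\Xi_s$ has derivative at least $1$ and moves points by at most
$d=s/m_-+|\tilde W_s|$. The contribution of $|\xi|>L$ is thus at most a
constant times $\E\int_{|y|>L-d}v''(s,y)\,dy$. The measures $v''(s,y)\,dy$ have
mass at most $2$, and their limit has mass exactly $2$. They are therefore
tight, and the tail contribution vanishes uniformly as $L\to\infty$. This proves
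Eq.~\eqref{limit}.

We now use the monotonicity of $m$. In $\ddot\Gamma_0=A_0-2mB_0$, the functions
$A_0$ and $B_0\ge0$ are uniformly Lipschitz and $m$ is nondecreasing. Hence
$\dot\Gamma_0-\kappa t^2/2$ is concave for a constant $\kappa=\kappa(\beta)$.
Marginal stability reads $\dot\Gamma_0+p\dot\Gamma_1=\beta^{-2}$, so
$p\dot\Gamma_1+\kappa t^2/2$ is convex on $[t_-,t_+]$. Write this at the three
points of Lemma 3, multiply by $w^4$, and use Eq.~\eqref{limit}. We obtain
\[
a\,m_-\,\varphi_{t_-^*}(h)\,\Delta(S)\le\frac{\kappa S}{4m_-^4}.
\]
The function $\Delta$ has a positive minimum on $[S_0,S_0+4\ln3]$, and this
interval does not depend on $a$. For $a$ large enough we have a contradiction.

Thus there is no continuous solution for large $w$. In particular the support
of the Parisi measure is not a nondegenerate interval. It is not a point
either, since $m\to m^*$. $\square$

\medskip
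In zero field the support reaches $t=0$, where the estimate used for
Theorem 1(a) diverges. The pointwise bounds \eqref{point} alone would require a
small $M_8$. If only $M_6$ is small, the impurities may dominate $\dddot D$, and
we cannot treat them as a perturbation of the Ising term. We show instead that
their negative contribution is a small multiple of $m^2/K$, while the optimality
conditions force the total $U$ to be at least of this order. From now on $h=0$,
all spins are symmetric, and $C,c,C_1$ denote positive absolute constants.

\medskip\noindent\textbf{Lemma 4.} \emph{Let $m=m(t)$ and $K=K(t)>0$. For every
type $j$ and every $S>0$,}
\begin{align}
12mG_j&\le\tfrac12U_j+210\,w_j^6\,m^2/K,\label{absorb}\\
A_j&\le C_1(SU_j+V_j/S)+32\,m\,w_j^6\,\mathbf 1\{mw_j\sqrt t>2\}.\label{interp}
\end{align}

\noindent\emph{Proof.} We drop the index. Integration by parts gives
$G=-\frac12\E[g''^2(g''''+g'''\ell)]$. Hence
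\[
12mG\le\tfrac12U+18m^2Y+48mw^5\,\E[g''|\ell|].
\]
By Lemma 1 and $K\le mt$, we have $Y\le w^6/K$ and
$\E[g''|\ell|]\le3mw/K+w/t\le4mw/K$. This proves Eq.~\eqref{absorb}.

Put $\psi=g''-\E g''$, so that $V=\E\psi^2$, $A=\E\psi'^2$ and $U=\E\psi''^2$.
If $mw\sqrt t>2$, then $\E|\ell|\le4mw$ and
\[
A=-\E[\psi(\psi''+\psi'\ell)]\le\sqrt{UV}+32mw^6,
\]
which implies Eq.~\eqref{interp}. If $mw\sqrt t\le2$, Eq.~\eqref{score} gives
\begin{equation}\label{ratio}
\frac{\rho(x)}{\rho(y)}\le
\exp\Big\{\frac{4(x-y)}{\sqrt t}-\frac{x^2-y^2}{2t}\Big\},\qquad y\le x .
\end{equation}

For $S\le t$ let $d=\sqrt S$. Then $\rho(x)\le C\rho(y)$ whenever $x\ge0$ and
$x-d\le y\le x$. Multiply the elementary inequality
\[
\psi'(x)^2\le C\int_{x-d}^x\big(d\,\psi''^2+d^{-3}\psi^2\big)\,dy
\]
by $\rho(x)$ and integrate over $x\ge0$. By symmetry, $A\le C(SU+V/S)$.

For $S\ge t$ we use that $\psi'$ is odd, so that
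$\psi'(x)^2\le x\int_0^x\psi''^2$ for $x\ge0$. Equation~\eqref{ratio} yields
$\int_y^\infty x\rho(x)\,dx\le Ct\rho(y)$ for $y\ge0$. Therefore
$A\le CtU\le CSU$. $\square$

\medskip
Suppose that $m=1$ on $[T,\infty)$. As $T\to0$, the $x$-derivatives of $g_0$
approach those of $\ln\cosh x$ and $X_t$ tends to $0$, uniformly in $m$ and in
$t\le T$. Thus $B_0\to1$, $U_0\to4$ and $A_0,G_0\to0$. Fix an absolute
$t_0\le1$ such that
\begin{equation}\label{bulk}
\tfrac12\le B_0\le1,\qquad A_0\le\tfrac14,\qquad12G_0\le\tfrac12U_0
\qquad(t\le T\le t_0).
\end{equation}

\noindent\textbf{Lemma 5.} \emph{There is an absolute $\delta_0>0$ with the
following property. Let $T\le t_0$, let $m$ minimize $P(\cdot,\nu)$ among
functions equal to $1$ on $[T,\infty)$, and let $D(T)<0$. Suppose that at all
$t\le T$ with $K(t)>0$,}
\begin{equation}\label{hyp}
\sum_{j\ge1}p_jB_j\le1,\qquad
\sum_{j\ge1}p_j\big(12mG_j-\tfrac12U_j\big)\le\delta_0\frac{m^2}K,\qquad
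\sum_{j:\,mw_j\sqrt t>2}p_jw_j^6\le\delta_0 .
\end{equation}
\emph{Then $\operatorname{supp}dm=[0,t_+]$ for some $0\le t_+<T$.}

\smallskip\noindent\emph{Proof.} Since $D(T)<0$, the point $T$ is not in the
support. By Eq.~\eqref{before} the support contains $0$. At all its points
$D=0$ and $\dot D\le0$.

If there is a gap, we can choose one, $(t_1,t_2)$, with
$\dot D(t_1)\le\dot D(0)$. Indeed, if $0$ is isolated we take $t_1=0$.
Otherwise $\dot D(0)=0$ and any gap will do. Let $t$ be the point of
Eq.~\eqref{gap} in this gap, and let $\alpha>0$ be the value of $m$ there.

Equations~\eqref{bulk} and \eqref{hyp} give $\frac12\le B\le2$ and
$12mG\le\frac12U+\delta_0m^2/K$. By Eq.~\eqref{ito} we then have, for
$t_1<r\le t$,
\begin{equation}\label{three}
\alpha\le A(t)\le4\alpha,\qquad
\dot A(r)\ge-\frac{\delta_0\alpha}{r-t_1},\qquad
\dddot D(t)\ge\frac{U(t)}2-\frac{\delta_0\alpha^2}{K(t)} .
\end{equation}
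Here we used $A(t)=2\alpha B(t)$ and $K(r)\ge\alpha(r-t_1)$. It follows that
\begin{align*}
\int_0^{t_1}A&=\dot D(t_1)-\dot D(0)+2\int_0^{t_1}mB\le4K(t_1),\\
\int_{t_1}^tA&=(t-t_1)A(t)-\int_{t_1}^t(r-t_1)\dot A(r)\,dr
\le(4+\delta_0)\,\alpha\,(t-t_1).
\end{align*}
We also have $V_j(0)=0$ and
$\dot V_j=A_j-2m\operatorname{Cov}(g_j'',g_j''^2)\le A_j$. Hence
$V(t)\le5K(t)$ for $\delta_0\le1$.

Now sum Eq.~\eqref{interp} over all types, with $S=20C_1K(t)/\alpha$ and
$\delta_0\le1/128$. This gives
\[
\alpha\le A(t)\le\frac{20C_1^2K(t)U(t)}{\alpha}+\frac\alpha2,
\qquad\text{that is,}\qquad U(t)\ge\frac{\alpha^2}{40C_1^2K(t)} .
\]
For $\delta_0<1/(80C_1^2)$, Eq.~\eqref{three} yields $\dddot D(t)>0$, contrary
to Eq.~\eqref{gap}. $\square$

\medskip\noindent\emph{Proof of Theorem 2(a).} By Eq.~\eqref{point},
$\dot\Gamma_0\le1-\Gamma_0$. Hence for every $m$,
\begin{equation}\label{ising}
\Gamma_0(t)\le1-e^{-t}.
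\end{equation}
For small $\delta$ this gives $D(t)\le1-e^{-t}+M_2-t/\beta^2<0$ at all
$t\ge t_0$. The equilibrium and all continuous solutions therefore have $m=1$
on $[t_0,\infty)$.

Conditions~\eqref{hyp} follow from Eqs.~\eqref{point} and \eqref{absorb} once
$210\,\delta\le\delta_0$. By Lemma 5 the Parisi measure has support $[0,t_+]$.
If $\beta>1$ then $t_+>0$, because $m\equiv1$ would give
$\dot D(0)\ge1-\beta^{-2}>0$.

Conversely, any continuous solution has $D=0$ on $[0,t_+]$. On $(t_+,t_0)$ it
has $\ddot D=A-2B\le\frac14+64M_6-1<0$. Thus $D<0$ beyond $t_+$, and by
Eq.~\eqref{opt} the solution is the equilibrium. $\square$

\medskip
The matching example uses an impurity that is almost always in the state
$\sigma=0$. Its contribution to $\Gamma$ is quadratic in its occupation at short
times and linear at long times. This effect is familiar from the estimation of
sparse signals \cite{RXZ}.

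\medskip\noindent\emph{Proof of Theorem 2(b).} We first fix a small absolute
$\varepsilon>0$ and then take $w$ large. Put
\[
p=\varepsilon^{-3/2}w^{-6},\qquad 2ze^{\beta^2w^2/2}=\varepsilon,\qquad
T_1=3w^{-2}.
\]
We consider only $\nu$ in the range \eqref{nu}. Since $w^2M_2\to0$, we have
$\varepsilon\le2ze^{\nu w^2/2}\le2\varepsilon$.

Normalize the impurity function $g$ as before. Where $m=1$ we have
$e^{-g}=1-n$. The process $e^{-g(t,X_t)}$ has drift
$\frac12(1-m)g'^2e^{-g}\ge0$, so $n\le1-e^{-g}\le g$ at all times. Comparison
with the solution for $m\equiv1$ now gives, for every $m$,
\begin{equation}\label{rare}
n(t,x)\le2\varepsilon\cosh wx,\qquad
\E\,n(t,X_t)^2\le C\varepsilon^2\quad(t\le T_1).
\end{equation}
For the second bound we used $w|X_t|\le w|W_t|+3$. Write $s=w^2t$.
Equations~\eqref{point}, \eqref{ising} and \eqref{rare} imply
\begin{equation}\label{early}
w^4D(t)\le s-\tfrac12s^2+C\varepsilon^{1/2}+Cw^{-2}\qquad(s\le3).
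\end{equation}

We claim that no $m$ equal to $1$ on $[T_1,\infty)$ satisfies the unrestricted
condition~\eqref{opt}. For such an $m$ we have $n(T_1,x)\ge c\varepsilon$ for
all $x$. After $T_1$, the process $X$ is a Brownian motion with a random drift
$\sigma\in\{0,\pm w\}$, drawn from $\langle\cdot\rangle$ at $(T_1,X_{T_1})$.
The function $g'(t,X_t)$ is the conditional mean of $\sigma$. Estimating
$\sigma$ by the value nearest to the observed slope fails with probability at
most $2e^{-(s-3)/8}$. Hence
\[
\Gamma_1(t)=\E\sigma^2-\E(\sigma-g')^2\ge w^2\big(c\varepsilon-Ce^{-s/8}\big)
\qquad(s\ge3).
\]

For the Ising spins, $g_0''(0,0)=1-\int\Gamma_0\,dm\ge1-T_1$ and
$|\ddot\Gamma_0|\le C$. Thus $w^4(\Gamma_0-t/\beta^2)\ge-C(s+s^2)$. Integrate
up to $s=\varepsilon^{-1/8}$, using only $\Gamma_1\ge0$ on the first half of
this range. For small $\varepsilon$ we find
\[
w^6I(\varepsilon^{-1/8}w^{-2})\ge c\,\varepsilon^{-5/8}-C\varepsilon^{-3/8}.
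\]
By Eq.~\eqref{early}, $w^6I\le C$ on $[0,T_1]$. For small $\varepsilon$ the
maximum of $I$ is therefore not attained on the support, which proves the claim.

(i) Let $\beta^{-2}=1+w^{-2}$. For every $m$, Eq.~\eqref{rare} gives
\[
\dot D(0)\le1+4\varepsilon^2pw^4-\beta^{-2}=(4\varepsilon^{1/2}-1)w^{-2}<0 .
\]
A continuous solution would have $t_-=0$ and $\dot D(0)=0$, so there is none.
The support of the Parisi measure is thus not a nondegenerate interval. It
contains $0$ and, by the claim, a point beyond $T_1$. Hence it is disconnected.

(ii) Let $\beta^{-2}=1-w^{-2}$, and let $(m,\nu)$ be the saddle point of $P$
restricted to functions equal to $1$ on $[T_1,\infty)$. Then $D(T_1)<0$ by
Eq.~\eqref{early}. For $t\le T_1$, Eqs.~\eqref{point} and \eqref{rare} give
\[
pB_1\le C\varepsilon^{1/2},\qquad
12mpG_1\le C\varepsilon^{1/2}\,\frac mt\le C\varepsilon^{1/2}\,\frac{m^2}K,
\qquad mw\sqrt t\le\sqrt3 .
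\]
Lemma 5 applies, and the support is $[0,t_+]$. As in part (a), $\beta>1$ forces
$t_+>0$. So $(m,\nu)$ is a continuous solution. By the claim, it is not the
equilibrium. $\square$

\medskip
In summary, we have found the moment conditions under which the continuous
stationarity equations still determine the equilibrium of a doped SK model. In a
field, a small seventh moment of the impurity lengths suffices at each point of
the spin-glass phase. In zero field, for symmetric spins, a small sixth moment
suffices uniformly near the critical point. Both exponents are optimal. At these
same orders, but with a large constant, a monotone continuous solution may fail
to exist. In zero field it may also exist and be marginally stable without being
the equilibrium. We have not determined the optimal exponent in zero field at a
fixed temperature below the critical one, nor the full form of the disconnected
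Parisi measures.

\end{document}
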